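# Listing the Minimal Partial Covers in Approximate Order of Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial cover problem a hypergraph has nonnegative weights on its vertices and nonnegative lengths on its edges. A *cover* is a set of vertices whose incident edges reach a prescribed total length. If no edge has more than $\Delta\ge 2$ vertices, Bar-Yehuda's algorithm finds a cover within a factor $\Delta$ of the optimum. We ask whether the same guarantee can be given for the second minimal cover, the third, and all the rest.

For every fixed $\Delta$ it can. Given any $N$ minimal covers, our deterministic algorithm finds a new one that weighs at most $\Delta$ times the cheapest new one, or reports that none is left. It takes time $(N+1)^{12\Delta+2}(|V|+|H|)^{O(\Delta)}$, where $|H|$ is the sum of the edge sizes. Thus, for fixed $\Delta$, all minimal covers can be listed in $\Delta$-approximate order of weight in incremental polynomial time. Under the Unique Games Conjecture, any smaller constant ratio is NP-hard. The closest published result requires every edge to be covered and has ratio $(\Delta+4)(\Delta-1)/2$.

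The algorithm subtracts homogeneous weights, but may reject a vertex whose weight has reached zero. We show that $O(\Delta)$ guesses suffice to steer it away from all the known covers.

**Keywords:** Approximation Algorithm, Local Ratio, Homogeneous Weights, Partial Covering, Enumeration, Weighted Transversals.

## 1 Introduction

### 1.1 Definitions and Notations

An instance consists of a hypergraph $H=(V,E)$, nonnegative rational weights $\omega$ on $V$, nonnegative rational lengths $\ell$ on $E$, and a rational bound $0<\widehat\ell\le\ell(E)$. The integer $\Delta\ge2$ satisfies $1\le |e|\le\Delta$ for every edge $e$. Functions on vertices or edges extend to sets by summation. We write $A+v$ and $A-v$ for $A\cup\{v\}$ and $A\setminus\{v\}$, and use the following notation:

- $n=|V|$ and $|H|=\sum_{e\in E}|e|$.
- $E(A)$ is the set of edges meeting $A$, and $g(A)=\ell(E(A))$.
- $g_Y(A)=g(Y\cup A)-g(Y)$ is the length that $A$ adds to $Y$.
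- $d_Y(v)=g_Y(\{v\})$ is the *residual degree* of $v$.
- $b(Y)=\widehat\ell-g(Y)$ is the *deficit* of $Y$.

A set $C\subseteq V$ is a *cover* if $b(C)\le0$. A set $X\subseteq V\setminus Y$ is a *completion* of $Y$ if $Y\cup X$ is a cover. "Minimal" always refers to inclusion.

We study the **next cover problem**.

**Instance:** $H,\omega,\ell,\widehat\ell$, and a family $\mathcal F$ of $N\ge0$ minimal covers.

**Task:** Find a cheapest minimal cover outside $\mathcal F$, or report that there is none.

The case $N=0$ is the partial cover problem. Repeated calls to an $r$-approximation for the next cover problem list all minimal covers $C_1,C_2,\dots$ in *$r$-approximate order*, meaning that $\omega(C_i)\le r\cdot\omega(C_j)$ whenever $i<j$. A listing takes *incremental polynomial time* if the $i$-th call takes time polynomial in $i$ and the input size.

We give a $\Delta$-approximation for the next cover problem that is polynomial for every fixed $\Delta$.

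### 1.2 Some History of Finding and Listing Covers

Bar-Yehuda [2] obtained a $\Delta$-approximation for partial cover using the local-ratio technique [3]; see also Fujito [9]. Khot and Regev [10] proved that, under the Unique Games Conjecture, it is NP-hard to approximate vertex cover in $\Delta$-uniform hypergraphs within $\Delta-\epsilon$, for any fixed $\Delta\ge2$ and $\epsilon>0$. (A proof of the conjecture has been announced [16].) Their bound applies to our problem already at $N=0$.

The analysis in [2] concerns all minimal covers: under homogeneous weights, each of them is within $\Delta$ of the optimum. The algorithm, however, produces just one. This suggests asking how to obtain the others.

Without weights, listing is a classical subject. The minimal vertex covers of a graph can be listed with polynomial delay [18], and so can the minimal solutions of a knapsack inequality [14]. For fixed $\Delta$, Eiter and Gottlob [6] list the minimal sets meeting all edges in incremental polynomial time. In their algorithm, as in ours, the exponent of $N$ is linear in $\Delta$; see Schirneck [17].

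Boros, Gurvich, Khachiyan and Makino [5] studied minimal partial covers under the name *weighted transversals*. They reduced the listing problem to hypergraph dualization, which takes quasi-polynomial time [8, 19]. Mary's polynomial algorithm for bounded VC-dimension [15] does not apply to the resulting instances, since even singleton edges can make every $n/2$-subset a minimal cover.

Some restriction on the hypergraph is needed. Under the Exponential Time Hypothesis, no polynomial algorithm decides, for arbitrary hypergraphs, whether a given family contains all the minimal sets meeting every edge [12].

### 1.3 Listing in Approximate Order

Approximate order goes back to Fagin, Lotem and Naor [7]. The standard tool for ranking solutions is Lawler's partition method [13], which forces some vertices into the solution and others out. It does not preserve minimality, and deciding whether a given set extends to a minimal cover is NP-complete [4]. Ajami and Cohen [1] list set covers in approximate order with a logarithmic ratio, but their polynomial delay bound allows non-minimal outputs.

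The closest work is by Kobayashi, Kurita and Wasa [11]. For a given budget $B$, they list all minimal solutions of weight at most $B$, together with some of weight at most $rB$. When every edge must be covered, they obtain $r=(\Delta+4)(\Delta-1)/2$ in incremental polynomial time. For vertex cover they obtain $r=3$ with polynomial delay.

Their method deletes a vertex from a known solution and lists the ways to replace it. For full covers this subproblem has smaller edges. For partial covers it can be the whole problem again: add a vertex $q$ with a private edge of length $\widehat\ell$, and try to replace $q$ in the minimal cover $\{q\}$.

Our result gives $r=\Delta$, for arbitrary lengths and covering bounds. We know of no earlier constant ratio for minimal partial covers in incremental polynomial time, even in graphs. We do not obtain polynomial delay, and we have not optimized the constants in the exponents.

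### 1.4 Two Special Cases: Set Cover and Min-Knapsack

Let $T$ be a cheapest minimal cover outside $\mathcal F$. Following [11], we examine the union of the current solution with $T$. The algorithm of [2] grows a set $Y$ by taking vertices whose weights reach zero. We would like $Y\cup T$ never to contain a member of $\mathcal F$.

Suppose that taking a vertex $q$ would create such a member $C$. Then $q\notin T$, and the other vertices of $C\setminus Y$ all lie in $T$. So we can *reject* $q$ and take those vertices instead. This does not harm the local-ratio analysis. Since $T$ is unknown, each rejection must be guessed.

In set cover, where every edge must be covered, there are few rejections. An edge missed by $Y$ contains all the rejected vertices and also a vertex of $T$. After $\Delta$ rejections no such edge exists. This counting is related to the argument of [6].

In min-knapsack, where all edges are singletons, the rejected vertices share no edges and the argument fails. There one can sort the items by length and complete a choice of long items with shorter ones, as in classical knapsack enumeration [14]. In a general hypergraph this also fails, because the short items can make the long ones redundant.

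We connect the two arguments. After an initial restriction of the vertex set, $12\Delta$ rejections guarantee that $T$ covers the remaining deficit six times over. This surplus is enough to make the knapsack argument work despite overlaps.

### 1.5 Overview

Section 2 collects the properties of homogeneous weights that we need. Section 3 shows how rejections create a surplus and how the surplus yields a new cover. Section 4 presents the algorithm and proves its ratio and running time.

## 2 The Homogeneous Step

The function $g$ is monotone and submodular. In particular, $g_Y$ is subadditive, and

$$0\le g_B(X)\le g_A(X)\qquad\text{for all } A\subseteq B \text{ and all } X. \tag{1}$$

When $b(Y)>0$, the *homogeneous weight function* at $Y$ is
$$\delta_Y(v)=\min\{b(Y),d_Y(v)\}.$$
It vanishes on $Y$. The following lemma is Lemmas 1 and 2 of [2], applied to the instance left by $Y$. We include the short proof.

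**Lemma 1** *Let $b=b(Y)>0$.*

*(a) If $Y\cup X$ is a cover, then $\delta_Y(X)\ge b$.*

*(b) If $X$ is a minimal completion of $Y$, then $\delta_Y(X)\le\Delta b$.*

**Proof.** (a) Either some $x\in X$ has $\delta_Y(x)=b$, or $\delta_Y(X)=\sum_{x\in X}d_Y(x)\ge g_Y(X)\ge b$.

(b) The claim is immediate if $|X|\le\Delta$. Otherwise put $s=g_Y(X)-b\ge0$ and $p(x)=g_Y(X)-g_Y(X-x)$. Minimality gives $p(x)>s$ for all $x\in X$. Moreover,

$$\sum_{x\in X}\bigl(d_Y(x)+p(x)\bigr)\le\Delta\, g_Y(X). \tag{2}$$

Indeed, an edge $e\in E(X)\setminus E(Y)$ is counted on the left twice if $|e\cap X|=1$, and $|e\cap X|$ times otherwise. Hence $\delta_Y(X)\le\Delta(b+s)-|X|s\le\Delta b$. □

We keep the chosen vertices in a list without repetitions, and identify a list with its set of elements when the order is irrelevant. A fixed order of $V$ is used to break ties and to append sets to lists.

If the list $L$ is a cover, **Prune**$(L)$ scans it from last to first and deletes each vertex whose deletion leaves a cover.

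**Lemma 2** *Let $C=\mathbf{Prune}(L)$. For every prefix $Y$ of $L$, the set $C\setminus Y$ is a minimal completion of $Y$. In particular, $C$ is a minimal cover, and $C$ is contained in every prefix that is a cover.*

**Proof.** The set $Y\cup C$ is a cover. When a vertex $v\in C\setminus Y$ was scanned, the current set contained $Y\cup C$, and $v$ could not be deleted. So $(Y\cup C)-v$ is not a cover. □

Let $Y$ and $U$ be disjoint, with $b(Y)>0$ and $Y\cup U$ a cover, and let $\omega'\ge0$ be the current weights. A *homogeneous step* on $(Y,U)$ does the following:

1. Among the vertices $q\in U$ with $\delta_Y(q)>0$, select one minimizing $\epsilon=\omega'(q)/\delta_Y(q)$. Such a vertex exists by Lemma 1(a).
2. Subtract $\epsilon\,\delta_Y(v)$ from $\omega'(v)$ for every $v\in U$.

The weights remain nonnegative, and the selected vertex now has weight zero. We conclude the section with the local-ratio argument of [2], in a form that allows other vertices to enter the list.

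**Theorem 2.1** *Let the set $T$ and the list $L$ be covers. Suppose that $\omega'$ is obtained from $\omega$ by homogeneous steps on pairs $(Y_j,U_j)$, where each $Y_j$ is a prefix of $L$ and $T\subseteq Y_j\cup U_j$. If $\omega'(L)\le\Delta\,\omega'(T)$, then $\omega(\mathbf{Prune}(L))\le\Delta\,\omega(T)$.*

**Proof.** Let $C=\mathbf{Prune}(L)$, and let $\epsilon_j$ be the multiplier of step $j$. That step subtracts at most $\epsilon_j\delta_{Y_j}(v)$ from each vertex $v$, and exactly this amount if $v\in T$. Therefore

$$
\begin{array}{rcll}
\omega(C)&\le&\omega'(L)+\sum_j\epsilon_j\,\delta_{Y_j}(C\setminus Y_j)&[C\subseteq L]\\
&\le&\Delta\,\omega'(T)+\Delta\sum_j\epsilon_j\, b(Y_j)&[\text{Lemmas 1(b) and 2}]\\
&\le&\Delta\,\omega'(T)+\Delta\sum_j\epsilon_j\,\delta_{Y_j}(T)&[\text{Lemma 1(a)}]\\
&=&\Delta\,\omega(T).&
\end{array}
$$
□

We also use the algorithm of [2] as a subroutine. Let $W$ be a completion of $Y$. The procedure **Cover**$(Y,W,\omega')$ works on private copies of its arguments. It repeats homogeneous steps, moving each selected vertex from $W$ to the end of the list, until the list is a cover. It then prunes the list and returns the part $R$ outside the original $Y$.

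By Lemma 2, $R\subseteq W$ is a minimal completion of $Y$. Theorem 2.1, with the weights on $Y$ set to zero and $T=Y\cup X$, gives

$$\omega'(R)\le\Delta\,\omega'(X)\qquad\text{for every completion } X\subseteq W \text{ of } Y. \tag{3}$$

## 3 Avoiding the Known Covers

In this section $\mathcal F\ne\emptyset$, and $T$ is a fixed minimal cover outside $\mathcal F$. Call a set $Y$ *safe* if $Y\cup T$ contains no member of $\mathcal F$. The empty set is safe because $T$ is minimal.

The bound on the edge sizes enters through the following inequality.

**Lemma 3** *If $A\subseteq B$, then*
$$\sum_{v\in V}\bigl(d_A(v)-d_B(v)\bigr)\le\Delta\bigl(g(B)-g(A)\bigr),$$
*and every term of the sum is nonnegative. In particular, $\sum_{x\in X}d_Y(x)\le\Delta\, g_Y(X)$ for all $X$ and $Y$.*

**Proof.** The sum equals $\sum_{e\in E(B)\setminus E(A)}|e|\,\ell(e)$, and its terms are nonnegative by (1). For the last claim take $A=Y$ and $B=Y\cup X$. □

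### 3.1 Rejections Create a Surplus

Define
$$\tau=\min_{C\in\mathcal F}g(C\cup T)-\widehat\ell\ \ge 0 .$$
Call a vertex $v$ *close* if $d_T(v)\le\tau/13$. Every vertex of $T$ is close.

The algorithm knows neither $T$ nor $\tau$, but it can still restrict itself to close vertices. Let $\mathcal U$ be the family of all sets that differ in at most $52\Delta$ vertices from a set of the form
$$\{v\in V: d_C(v)\le t\},\qquad C\in\mathcal F,\ t\ge0 .$$
This family can be listed from the input, and $|\mathcal U|\le N(n+1)^{52\Delta+1}$.

**Lemma 4** *Some $U\in\mathcal U$ contains $T$ and consists of close vertices.*

**Proof.** Let $C\in\mathcal F$ attain $\tau$, and put $M=C\cup T$. Both $C$ and $T$ are covers, so $g(M)-g(C)\le\tau$ and $g(M)-g(T)\le\tau$. Call $v$ *exceptional* if
$$d_C(v)-d_M(v)>\tau/26\qquad\text{or}\qquad d_T(v)-d_M(v)>\tau/26 .$$
By Lemma 3 there are at most $52\Delta$ exceptional vertices, and none if $\tau=0$.

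Let $W=\{v:d_C(v)\le\tau/26\}$, and consider a vertex $v$ that is not exceptional. If $v\in T$, then $d_M(v)=0$, so $v\in W$. If $v\in W$, then
$$d_T(v)\le d_M(v)+\tau/26\le d_C(v)+\tau/26\le\tau/13,$$
so $v$ is close. Hence the set $U=T\cup\{v\in W: v\text{ is close}\}$ differs from $W$ only in exceptional vertices. □

**Lemma 5** *Let $b(Y)>0$. Suppose that $Q$ is a set of $12\Delta$ close vertices such that $Y+q$ contains a member of $\mathcal F$ for each $q\in Q$. Then $g_Y(T)\ge6\,b(Y)$.*

**Proof.** Put $M=Y\cup T$ and $m=g_Y(T)$. By Lemma 3, some $q\in Q$ satisfies
$$d_Y(q)-d_M(q)\le \frac{\Delta m}{12\Delta}=\frac m{12}.$$
Since $q$ is close, $d_M(q)\le d_T(q)\le\tau/13$. The set $M+q$ contains both $T$ and a member of $\mathcal F$, so
$$\widehat\ell+\tau\le g(M+q)\le g(M)+\tau/13 .$$
It follows that $m\ge g(M)-\widehat\ell\ge12\tau/13$. Now,

$$
\begin{array}{rcll}
b(Y)&\le&d_Y(q)&[Y+q\text{ is a cover}]\\
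&\le&m/12+d_M(q)&[\text{choice of }q]\\
&\le&m/12+\tau/13&[q\text{ is close}]\\
&\le&m/6.&[m\ge12\tau/13]
\end{array}
$$
□

### 3.2 A Surplus Yields a New Cover

Fix a list $Y$ with $b=b(Y)>0$, a set $U\subseteq V\setminus Y$, and weights $\omega'\ge0$. Sort $U$ by nonincreasing $d_Y$, and call a prefix $K$ of this order a *head*. Put
$$R(K)=\mathbf{Cover}(Y,\,U\setminus K,\,\omega')$$
if $U\setminus K$ is a completion of $Y$, and $R(K)=\emptyset$ otherwise.

An *ending* for $(Y,U,\omega')$ is a pair $(S,R)$ of the form
$$S=(C\cap K)\cup J,\qquad R=R(K),$$
where $K$ is a head, $C\in\mathcal F\cup\{\emptyset\}$, $J\subseteq K$, and $|J|\le5\Delta$. There are at most $(N+1)(n+1)^{5\Delta+1}$ endings, and they can be listed without knowing $T$. We write $(Y,S,R)$ for the list obtained by appending $S$ and then $R$ to $Y$.

The next lemma finds a completion $X\subseteq T$ and a cheap completion $R$ such that each vertex of $X$ still contributes substantially in the presence of $R$.

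**Lemma 6** *Suppose that $T\subseteq Y\cup U$, that $g_Y(T)\ge6b$, and that $d_Y(x)<b$ for all $x\in T$. Then there are a head $K$, a number $\theta>0$, and a completion $X\subseteq T\cap K$ of $Y$ such that, for $R=R(K)$:*

*(a) $R$ is a completion of $Y$, and $\omega'(R)\le\Delta\,\omega'(T\cap(U\setminus K))$.*

*(b) $d_Y(v)\le\theta$ for all $v\in R$.*

*(c) $d_{(Y\cup R\cup X)-x}(x)\ge\theta/(5\Delta)$ for all $x\in X$.*

**Proof.** Let $K$ be the shortest head with $g_Y(T\cap K)\ge4b$. It exists because $g_Y(T\cap U)=g_Y(T)$. Its last vertex lies in $T$, and the residual degree $\theta$ of that vertex satisfies $0<\theta<b$. Thus
$$4b\le g_Y(T\cap K)<5b .$$
By subadditivity $g_Y(T\cap(U\setminus K))\ge b$, so (a) follows from (3). Part (b) holds because $R\subseteq U\setminus K$.

Since $R$ is a minimal completion, $g_Y(R)<b+\theta<2b$. Consequently,
$$g_{Y\cup R}(T\cap K)\ge g_Y(T\cap K)-g_Y(R)\ge2b .$$
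Every vertex of $K$ has $d_Y\ge\theta$, so Lemma 3 gives $|T\cap K|\le5\Delta b/\theta$.

Start with $X=T\cap K$. As long as some vertex of $X$ violates (c), delete it. Each deletion lowers $g_{Y\cup R}(X)$ by less than $\theta/(5\Delta)$, so the total decrease is at most $b$. The final set satisfies (c), and $g_Y(X)\ge g_{Y\cup R}(X)\ge b$. □

The set $X$ may be too large to guess. We therefore insert its vertices one at a time. As long as the resulting cover is a known one, that cover reveals almost all the vertices inserted so far.

**Theorem 3.1** *Suppose that $Y$ is safe, that $T\subseteq Y\cup U$, and that $g_Y(T)\ge6b$. Then there is an ending $(S,R)$ such that $(Y,S,R)$ is a cover,*
$$\mathbf{Prune}(Y,S,R)\notin\mathcal F,\qquad\text{and}\qquad \omega'(S\cup R)\le\Delta\,\omega'(T\setminus Y).$$

**Proof.** There are two cases.

**Case 1:** *Some $x\in T$ has $d_Y(x)\ge b$.*

Take $K=U$, $C=\emptyset$ and $J=\{x\}$. This gives the ending $(\{x\},\emptyset)$, which satisfies the weight bound. The cover $Y+x$ lies in $Y\cup T$, so it contains no member of $\mathcal F$.

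**Case 2:** *Every $x\in T$ has $d_Y(x)<b$.*

Take $K,\theta,R$ and $X=\{x_1,\dots,x_h\}$ from Lemma 6. For $0\le i\le h$ put
$$S_i=\{x_1,\dots,x_i\},\qquad C_i=\mathbf{Prune}(Y,S_i,R).$$
By Lemma 6(a), each list $(Y,S_i,R)$ is a cover, and
$$\omega'(S_i\cup R)\le\omega'(T\cap K)+\Delta\,\omega'(T\cap(U\setminus K))\le\Delta\,\omega'(T\setminus Y).$$

Since $Y\cup S_h$ is a cover, Lemma 2 gives $C_h\subseteq Y\cup T$. Hence $C_h\notin\mathcal F$. Let $i$ be the least index with $C_i\notin\mathcal F$. It remains to show that $(S_i,R)$ is an ending. For $i=0$, take $C=J=\emptyset$.

Suppose that $i\ge1$, and put
$$C=C_{i-1}\in\mathcal F,\qquad A=Y\cup S_{i-1}\cup C,\qquad D=S_{i-1}\setminus C .$$
By Lemma 2, $C\cap R$ is a minimal completion of $Y\cup S_{i-1}$. It is nonempty, since otherwise $C\subseteq Y\cup T$ and $Y$ would not be safe. For any $v\in C\cap R$, minimality, (1) and Lemma 6(b) give
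$$g(A)=g(A-v)+d_{A-v}(v)<\widehat\ell+\theta .$$

Now delete the vertices of $D$ from $A$ one by one. As $A\subseteq Y\cup R\cup X$, each deletion loses at least $\theta/(5\Delta)$, by (1) and Lemma 6(c). The remaining set contains the cover $C$. Therefore
$$|D|\cdot\frac{\theta}{5\Delta}\le g(A)-\widehat\ell<\theta,$$
and so $|D|\le5\Delta-1$.

Finally, $K$ is disjoint from $Y\cup R$, so $C\cap K=S_{i-1}\setminus D$. Thus $S_i=(C\cap K)\cup J$ for $J=D+x_i$, and $|J|\le5\Delta$. □

## 4 The $\Delta$-Approximation Algorithm for the Next Cover

Algorithm **Next**, shown in Figure 1, runs the procedure **Trial** once for every possible sequence of guesses. The list $Y$ holds the chosen vertices, $U$ holds the vertices still available, and $r$ counts rejections.

```
Algorithm Next(H, ω, ℓ, ℓ̂, F)
  If F = ∅
    return Cover(∅, V, ω)
  Run Trial with every possible sequence of guesses
  If some trial returns a cover outside F
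    return a cheapest such cover
  return 'no other minimal cover'

Procedure Trial
  Guess U ∈ 𝒰                              /* Section 3.1 */
  Y = empty list;  ω' = ω;  r = 0

  /* Main loop */
  While b(Y) > 0 and r < 12Δ
    If Y ∪ U is not a cover, abort
    Make a homogeneous step on (Y, U); let q be the selected vertex
    U = U − q
    Guess one of:
      accept:  append q to Y
      reject:  guess C ∈ F;  append C ∩ U to Y;  U = U \ C;  r = r + 1

  If b(Y) ≤ 0
    return Prune(Y)

  /* Closing step */
  Guess an ending (S, R) for (Y, U, ω')     /* Section 3.2 */
  If (Y, S, R) is not a cover, abort
  return Prune(Y, S, R)
```

Figure 1: Algorithm **Next**

Suppose that $\mathcal F\neq\emptyset$ and that $T$ is a minimal cover outside $\mathcal F$. Call a trial *faithful* to $T$ if it makes the following guesses before the closing step:

- It starts with the set $U$ of Lemma 4.
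- It accepts $q$ whenever $Y+q$ is safe.
- Otherwise it rejects $q$, choosing a member $C\in\mathcal F$ with $C\subseteq(Y\cup T)+q$.

**Lemma 7** *A faithful trial does not abort in the main loop. Initially and after each iteration:*

*(a) $Y$ is safe, $Y\cap U=\emptyset$, and $T\subseteq Y\cup U$.*

*(b) $\omega'(v)=0$ for all $v\in Y\setminus T$.*

*(c) The rejected vertices are distinct and close, and $Y+q$ contains a member of $\mathcal F$ for each rejected $q$.*

**Proof.** We use induction on the number of iterations.

*Base:* The claims follow from Lemma 4 and the safety of the empty set.

*Step:* By (a), $Y\cup U$ is a cover, so the trial does not abort. The homogeneous step changes no weight in $Y$, and it selects a vertex $q$ whose new weight is zero. If $q$ is accepted, all three claims are preserved.

Suppose that $q$ is rejected. Since $Y$ is safe and $Y+q$ is not, $q\notin T$. So $T\subseteq Y\cup U$ still holds after $q$ is removed from $U$. At that moment,
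$$C\cap U=C\setminus(Y+q)\subseteq T .$$
Appending this set leaves $Y\cup T$ unchanged, which preserves (a) and (b). Afterwards $Y+q\supseteq C$, and this remains true as $Y$ grows. The vertex $q$ belonged to the initial set $U$, so it is close. It never returns to $U$, so it is rejected only once. □

**Theorem 4.1** *Algorithm **Next** is a $\Delta$-approximation for the next cover problem. It reports that there is no other minimal cover exactly when $\mathcal F$ contains all of them.*

**Proof.** For $\mathcal F=\emptyset$ the claim is (3), so assume that $\mathcal F\ne\emptyset$. By Lemma 2, every set returned by a trial is a minimal cover. Hence the answer is correct if $\mathcal F$ contains all minimal covers.

Otherwise, let $T$ be a cheapest minimal cover outside $\mathcal F$. Consider a trial faithful to $T$ at the end of its main loop. By Lemma 7(b), $\omega'(Y)=\omega'(T\cap Y)$.

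**Case 1:** $b(Y)\le0$.

Put $L=Y$. Since $Y$ is safe, $\mathbf{Prune}(L)\notin\mathcal F$. Also $\omega'(L)\le\omega'(T)$.

**Case 2:** $b(Y)>0$.

There have been $12\Delta$ rejections, so $g_Y(T)\ge6\,b(Y)$ by Lemmas 7(c) and 5. Together with Lemma 7(a), this gives the hypotheses of Theorem 3.1. Let the trial guess the ending $(S,R)$ provided there, and put $L=(Y,S,R)$. Then $L$ is a cover, $\mathbf{Prune}(L)\notin\mathcal F$, and
$$\omega'(L)\le\omega'(T\cap Y)+\Delta\,\omega'(T\setminus Y)\le\Delta\,\omega'(T).$$

In both cases $\omega'$ was obtained from $\omega$ by the homogeneous steps of the main loop. Each step was made on a pair $(Y_j,U_j)$ in which $Y_j$ is a prefix of $L$, and $T\subseteq Y_j\cup U_j$ by Lemma 7(a). Theorem 2.1 gives
$$\omega(\mathbf{Prune}(L))\le\Delta\,\omega(T).$$
The cover returned by **Next** lies outside $\mathcal F$ and is no heavier than this one. □

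**Lemma 8** *Algorithm **Next** runs in time $(N+1)^{12\Delta+2}(n+|H|)^{O(\Delta)}$.*

**Proof.** Each iteration of the main loop removes a vertex from $U$, so there are at most $n$ iterations. The guesses of the loop are determined by at most $12\Delta$ pairs, each consisting of an iteration number and a member of $\mathcal F$. The number of trials is therefore at most
$$N(n+1)^{52\Delta+1}\cdot(nN+1)^{12\Delta}\cdot(N+1)(n+1)^{5\Delta+1}\le(N+1)^{12\Delta+2}(n+1)^{69\Delta+2}.$$

A trial, including its call to **Cover**, makes $O(n)$ homogeneous steps and cover tests. It takes $O(n^2+n|H|)$ arithmetic operations. The multipliers of the main loop solve the triangular system $\omega(q_j)=\sum_{i\le j}\epsilon_i\delta_{Y_i}(q_j)$, and those of **Cover** solve a similar system. Hence all numbers have polynomial bit length, and counting bit operations adds only a factor polynomial in the input length. □

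**Corollary 1** *For every fixed $\Delta\ge2$, all minimal covers of a hypergraph with edges of size at most $\Delta$ can be listed deterministically, without repetition, in $\Delta$-approximate order and in incremental polynomial time. In this listing:*

*(a) The $i$-th cover weighs at most $\Delta$ times the $i$-th cheapest minimal cover.*

*(b) For every $B$, all minimal covers of weight at most $B$ appear before any cover of weight greater than $\Delta B$.*

**Proof.** Call **Next** repeatedly, adding each output to $\mathcal F$. Theorem 4.1 gives the approximate order, and hence (b). For (a), one of the $i$ cheapest minimal covers is still unlisted when the $i$-th call is made. □

**Corollary 2** *The minimal partial vertex covers of a graph, with arbitrary nonnegative weights and lengths, can be listed in 2-approximate order in incremental polynomial time.*
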